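\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\Reg}{\textnormal{\textsc{Regular}}}
\newcommand{\DFA}{\mathcal{A}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\hull}{\operatorname{hull}}

\begin{document}

\title{Counting Label Cuts: How Many Explanations Does the Regular Constraint Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Many Explanations Does \Reg\ Need?}
\institute{}
\maketitle

\begin{abstract}
A solver that explains \Reg\ with domain literals learns label cuts of the unfolded automaton.
Earlier work makes each cut short. We ask how many cuts are needed.
For a fixed automaton and full initial domains, let $\kappa(n)$ be the least number of explanations that exclude all rejected words of length $n$.
We prove that $\kappa$ is either polynomially bounded or exponential for infinitely many $n$.
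A polynomial-time test on pairs of states decides which.
In the polynomial case, one polynomial family of explanations derives every other explanation by a resolution proof of polynomial size.
This case has unexpected growth rates.
Over the binary alphabet, where $\kappa$ is the minimum CNF size of a regular language, $\kappa(n)$ can be $\Theta(n^\theta)$ for every rational $\theta\ge6$.
It can also be $\Theta(n^5\log\log n)$, or $\Theta(n^5\alpha_j(n))$ for any level $j\ge2$ of the inverse Ackermann hierarchy.
Finally, if conflicts on complete assignments always receive a shortest explanation, exponentially many explanations can be required even though $\kappa$ is linear.
\end{abstract}

\section{Introduction}

A lazy clause generation (LCG) solver sees a global constraint only through the clauses that its propagator emits \cite{osc}.
To prove infeasibility, it must collect enough of these clauses to contradict the rest of the model.
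Their number is a lower bound on the work of the solver, whatever its branching and learning strategy.

Zhu and Yang \cite{zy} study explanations for \Reg\ built from literals $(X_i\neq v)$.
They identify these explanations with label cuts, give algorithms for minimal and minimum cuts, and find experimentally that the cuts are much shorter than the reasons of a table decomposition.
Their measure is the size of one explanation.
We keep their explanation language and measure the size of a sufficient \emph{set} of explanations.
For a fixed automaton with full initial domains, we write $\kappa(n)$ for the least number of label cuts that together exclude every rejected word of length $n$.

We first show that $\kappa$ is governed by one pattern in the automaton, which we call a phantom pair.
If the pattern occurs, $\kappa$ is exponential along an arithmetic progression of lengths.
There are then instances that need exponentially many label cuts but have linear refutations with state variables.
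If it does not occur, $\kappa$ is polynomial, and a fixed polynomial family of cuts simulates all other cuts in resolution with polynomial overhead.
The pattern can be detected in polynomial time.
Shortest cuts can be a bad choice: for one automaton with linear $\kappa$, explaining complete assignments by shortest cuts requires exponentially many of them.

We then examine the polynomial case.
Counting problems on a fixed automaton usually have integer degrees, but this covering problem does not.
Every rational number $\theta\ge6$ is the exact degree of $\kappa$ for some binary automaton.
Other binary automata give $n^5\log n$, $n^5\log\log n$, $n^5\log^*n$, and $n^5$ times each higher function of the inverse Ackermann hierarchy.
These are also statements about the minimum CNF size of regular languages.
To our knowledge, neither the general dichotomy nor these growth rates were known.

The results are asymptotic in $n$, and our degree bound for the polynomial case is large in $|Q|$.
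They concern the clauses needed in a proof. We do not claim that unit propagation on the polynomial family maintains domain consistency.

\section{Background and Related Work}

\paragraph{The \Reg\ constraint.}
Fix a deterministic finite automaton (DFA) $\DFA=(Q,\Sigma,\delta,q_0,F)$, completed with a rejecting sink if necessary.
We write $p\cdot w$ for the state reached from $p$ on the word $w$, and $L_p$ for the language accepted from $p$.
Put $L=L_{q_0}$ and $K=\Sigma^*\setminus L$.
The constraint \Reg\ requires $X_1\cdots X_n\in L$ \cite{pesant}.
Every initial domain is $\Sigma$, and asymptotic constants may depend on $\DFA$.

\paragraph{Clauses and proofs.}
The solver has an atom $[X_i=v]$ for each position and value.
The \emph{domain clauses} state that each variable takes at least one value and, pairwise, at most one.
Derivations use resolution and weakening.

\paragraph{Explanations and encodings.}
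Explanations for decision diagrams are studied in \cite{gss}, and label cuts in \cite{zy}.
Cuartas Granada et al.\ \cite{cis} enumerate the explanations of a single word and note that there can be exponentially many.
Ab\'io and Stuckey \cite{as} introduce auxiliary variables during search because cardinality and pseudo-Boolean propagators can emit exponentially many clauses.
Other lower bounds concern encodings that must preserve propagation strength \cite{bknw,ks}.
These works do not classify automata by the number of clauses they require.

\paragraph{Circuits for regular languages.}
The closest result is due to Barloy, Cadilhac, Paperman, and Zeume \cite{bcpz}.
They characterize the regular languages \emph{with a neutral letter} that have polynomial OR--AND--OR circuits with bounded fan-in next to the inputs.
For languages with a neutral letter, their theorem implies that $\kappa$ is polynomial exactly when $K$ is definable in the logic $\Sigma_2[<]$.
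We treat the smaller class of depth-two formulas, but for all regular languages and with an exponential gap.
Phantom pairs are a length-preserving analogue of the Pin--Weil condition for $\Sigma_2[<]$ \cite{pw}, and our exponential bound substitutes one block of a word, as in \cite{bcpz}.
G\"oller and Manuel \cite{gm1,gm2} classify regular languages by circuit size when the depth is not limited to two.

\paragraph{Factorizations and interval chains.}
Our polynomial family follows the idea of Simon's factorization forests \cite{simon} and Colcombet's left-to-right version \cite{colcombet}; we give a direct construction.
Inverse Ackermann functions are familiar from trade-offs between circuit depth and size \cite{cfl}.
Here the depth stays two and the language varies.
We obtain them from the interval-chain bounds of Alon et al.\ \cite{aknss}, the only external result needed for our theorems.

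\section{Explanation Sets as Box Covers}

A \emph{box} is a set of words $C=C_1\times\cdots\times C_n$ with $\emptyset\ne C_i\subseteq\Sigma$.
Its labels and its clause are
\[
E(C)=\{(i,v):v\notin C_i\},\qquad
\gamma(C)=\bigvee_{(i,v)\in E(C)}[X_i=v].
\]
Deleting $E(C)$ from the layered unfolding leaves the runs on words of $C$.
Hence $E(C)$ is a label cut exactly when $C\subseteq K$.

\begin{definition}[Complete explanation set]
An explanation is a box $C\subseteq K$, and its size is $|E(C)|$.
A set of explanations is complete for length $n$ if its union is $K\cap\Sigma^n$.
The least cardinality of such a set is $\kappa(n)$.
\end{definition}

The explanations of a deletion $(X_k\ne a)$ in \cite{zy} correspond to the boxes with $C_k=\{a\}$.
Any box splits into at most $|\Sigma|$ of these, so counting only deletion explanations changes $\kappa$ by a constant factor.
For $\Sigma=\{0,1\}$, $\kappa(n)$ is the least number of clauses in a CNF for $L\cap\Sigma^n$ without auxiliary variables.

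To relate $\kappa$ to solving, let $\Phi_n$ be the state-variable decomposition of the complement of $\DFA$.
Besides domain clauses, it has the units $[S_0=q_0]$ and $\neg[S_n=f]$ for $f\in F$, and the transition clauses
\[
\neg[S_{i-1}=p]\vee\neg[X_i=a]\vee[S_i=p\cdot a].
\]

\begin{proposition}
\label{prop:solver}
If a set of side constraints is inconsistent with \Reg\ on $n$ variables, it is inconsistent with the clauses of some $\kappa(n)$ explanations.
For the side constraints $\Phi_n$, fewer explanations do not suffice.
\end{proposition}

\begin{proof}
The clauses of a complete set are equivalent to \Reg.
Every word of $K\cap\Sigma^n$ extends to a solution of $\Phi_n$, so a set that contradicts $\Phi_n$ is complete.
\qed
\end{proof}

If \Reg\ is instead decomposed with its own state variables $T_i$, the same instance has a refutation of $O(n)$ steps.
The clauses $\neg[S_i=p]\vee\neg[T_i=r]$ for $p\ne r$ follow from those of the previous layer by reasoning on a bounded number of atoms.
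At layer $n$ they contradict the final conditions.
Thus $\kappa$ measures a cost that is specific to domain-literal explanations.

For $W\subseteq\Sigma^d$, let $\hull(W)$ be the smallest box containing $W$, with $\hull(\emptyset)=\emptyset$.
The common loops of two states are
\[
W_d(p,r)=\{x\in\Sigma^d:p\cdot x=p,\ r\cdot x=r\}.
\]

\begin{definition}[Phantom pair]
A pair $(p,r)$ is phantom if $p$ is reachable from $q_0$, $L_r\not\subseteq L_p$, and $p\cdot y=r$ for some $d\ge1$ and some $y\in\hull(W_d(p,r))$.
\end{definition}

The word $y$ is assembled position by position from common loops, like the phantom paths pictured in \cite{zy}.
For example, let $L$ require the factor $11$, let $p$ be the initial state of its minimal DFA, and let $r$ be the accepting sink.
The words $100$ and $010$ are common loops, and their hull contains $110$.
The pair is therefore phantom.
In contrast, forbidding the factor $11$ takes only $n-1$ clauses.

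\begin{theorem}
\label{thm:exp}
If $\DFA$ has a phantom pair, there is $c>1$ such that $\kappa(n)\ge c^n$ for all $n$ in an infinite arithmetic progression.
\end{theorem}

\begin{proof}
Let $p,r,d,y$ be as in the definition and put $W=W_d(p,r)$.
Since $p\ne r$, we have $y\in\hull(W)\setminus W$, so $|W|\ge2$.
Choose $u$ with $q_0\cdot u=p$ and choose $v\in L_r\setminus L_p$.
The $|W|^m$ words $ux_1\cdots x_mv$ with $x_j\in W$ all belong to $K$.

Let $C$ be an explanation containing one of these words.
If the restriction of $C$ to the positions of $x_j$ contained all of $W$, it would contain $y$.
Replacing $x_j$ by $y$ would give a word of $C$ whose run moves from $p$ to $r$, returns to $r$ after each later loop, and accepts.
This is impossible, so $C$ contains at most $(|W|-1)^m$ of the words.
Hence
\[
\kappa(|u|+md+|v|)\ge\bigl(|W|/(|W|-1)\bigr)^m ,
\]
which gives the claim for large $m$.
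\qed
\end{proof}

\section{Algorithms}

\subsection{Detecting phantom pairs}

\begin{theorem}
\label{thm:test}
Whether a DFA has a phantom pair can be decided in time polynomial in $|Q|$ and $|\Sigma|$.
\end{theorem}

\begin{proof}
Use the graph on $Q\times Q$ with an edge labeled $a$ from $(p,r)$ to $(p\cdot a,r\cdot a)$.
The first two conditions on a pair are reachability queries.
If $(p,r)$ lies on no cycle, it is not phantom.
Otherwise let $Z$ be its strongly connected component.
Let $\pi\le|Q|^2$ be the period of $Z$, and let $Z_0,\ldots,Z_{\pi-1}$ be its cyclic classes, with $(p,r)\in Z_0$ and indices modulo $\pi$.
Let $B_j$ be the set of letters on edges of $Z$ that start in $Z_j$.
We claim that the third condition holds exactly when some $y\in(B_0\cdots B_{\pi-1})^*$ leads $p$ to $r$.
This is one more reachability query.

Closed walks at $(p,r)$ stay in $Z$, which proves necessity.
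For sufficiency, choose a positive multiple $\ell$ of $\pi$ such that every vertex of $Z_i$ reaches every vertex of $Z_j$ by walks of all lengths $t\ge\ell$ with $t\equiv j-i\pmod\pi$.
Take $x\in W_\ell(p,r)$ and put $d=2\ell+|y|$.
The word $xyx$ leads $p$ to $r$, so it remains to place it in $\hull(W_d(p,r))$.
Either copy of $x$ can be completed to a closed walk of length $d$.
The $j$th letter of $y$ labels an edge from $Z_{j-1}$ to $Z_j$.
Walks of lengths $\ell+j-1$ and $\ell+|y|-j$ connect $(p,r)$ to this edge and back.
Thus each letter of $xyx$ occurs at its own position in a word of $W_d(p,r)$.
\qed
\end{proof}

\subsection{A polynomial family of explanations}

Throughout this subsection, except in Corollary~\ref{cor:dich}, $\DFA$ has no phantom pair.
Call two words \emph{equivalent} if they have the same length and act identically on $Q$.
Let $H(z)$ be the hull of the equivalence class of $z$.
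Then
\begin{equation}
\label{eq:merge}
z\in H(z),\qquad H(z)\times H(z')\subseteq H(zz').
\end{equation}
Write $w\preceq w'$ if $uwv\in K$ implies $uw'v\in K$ for all words $u,v$.
This preorder is compatible with concatenation.
The \emph{image} of $w$ is $Q\cdot w$, and the \emph{rank} of $w$ is the size of its image.

The next lemma lets an explanation forget a factor of any length, provided that it retains two suitable neighbors.

\begin{lemma}
\label{lem:guard}
Let $z$ be nonempty, and suppose that $x$, $x'$, and $xzx'$ have the same image.
Then $xzx'\preceq xyx'$ for every $y\in H(z)$.
\end{lemma}

\begin{proof}
Let $I$ be the common image and put $t=zx'$.
Since $I\cdot t=I$, the word $t$ permutes $I$.
Choose $\omega\ge1$ such that $t^\omega$ fixes $I$ pointwise.
Given $u$ and $v$, put
\[
p=q_0\cdot ux,\qquad r=p\cdot yx',\qquad r'=r\cdot t^{\omega-1}.
\]
All three states lie in $I$, and $r'\cdot t=r$.
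For every $z'$ equivalent to $z$, the word $z'x't^{\omega-1}$ fixes both $p$ and $r'$.
The hull of these words contains $yx't^{\omega-1}$, which leads $p$ to $r'$.
As $(p,r')$ is not phantom, $L_{r'}\subseteq L_p$.
If $uxyx'v\in L$, then $v\in L_r$, so $tv\in L_{r'}\subseteq L_p$.
Hence $uxzx'v\in L$.
\qed
\end{proof}

\begin{lemma}
\label{lem:factor}
Put $\beta=2(2^{|Q|}+1)^{|Q|}$.
Every word $w$ can be assigned a factorization $w=z_1\cdots z_j$ into at most $\beta$ nonempty pieces, so that the boxes $C(w)=H(z_1)\times\cdots\times H(z_j)$ satisfy:
\begin{enumerate}
\item[(i)] $C(w)\times\{a\}\subseteq C(wa)$ for every letter $a$;
\item[(ii)] $w\preceq w'$ for every $w'\in C(w)$.
\end{enumerate}
\end{lemma}

The construction reads $w$ from left to right.
It keeps a bounded number of short-range factors of each rank and merges the rest using Lemma~\ref{lem:guard}.
Appendix~\ref{app:factor} gives the full proof.

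\begin{theorem}
\label{thm:poly}
Fix a DFA without phantom pairs.
Complete sets $\Fam_n$ of $O(n^\beta)$ explanations can be computed in time polynomial in $n$.
For every explanation $D\subseteq\Sigma^n$, the clause $\gamma(D)$ has a derivation of $O(n^{\beta+1})$ steps from the clauses of $\Fam_n$ and the domain clauses.
\end{theorem}

\begin{proof}
Let $\Fam_n$ contain every box $H(z_1)\times\cdots\times H(z_j)\subseteq K$ of length $n$ with $j\le\beta$.
A box $H(z)$ is determined by the length and the action of $z$, so there are $O(n^\beta)$ candidates.
Each $H(z)$ is computed by forward and backward reachability in the unfolding of the fixed transition monoid.
Containment in $K$ is another reachability query.
If $w\in K\cap\Sigma^n$, then (ii) gives $w\in C(w)\subseteq K$.
Thus $C(w)\in\Fam_n$, and $\Fam_n$ is complete.

Now fix $D=D_1\times\cdots\times D_n\subseteq K$.
For $w\in D_1\times\cdots\times D_i$, put
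\[
B(w)=C(w)\times D_{i+1}\times\cdots\times D_n .
\]
We derive $\gamma(B(w))$ by downward induction on $i$, once for each of the $O(n^\beta)$ distinct boxes at that level.
For $i=n$, the box belongs to $\Fam_n$.
For $i<n$ and $a\in D_{i+1}$, property (i) gives
\[
C(w)\times\{a\}\times D_{i+2}\times\cdots\times D_n\subseteq B(wa).
\]
The clause of the left-hand box is therefore a weakening of $\gamma(B(wa))$.
It has the form $\Gamma\vee\bigvee_{v\ne a}[X_{i+1}=v]$, where $\Gamma$ does not depend on $a$.
The at-most-one clauses turn it into $\Gamma\vee\neg[X_{i+1}=a]$.
Resolving these clauses, for all $a\in D_{i+1}$, with the at-least-one clause yields $\gamma(B(w))$.
This takes $O(|\Sigma|^2)$ steps.
For the empty word, $B(w)=D$.
\qed
\end{proof}

Consequently, for any side clauses, a refutation that uses arbitrary label cuts can be rewritten with polynomial overhead to use only $\Fam_n$.

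\begin{corollary}[Dichotomy]
\label{cor:dich}
For every DFA the following are equivalent:
(1) it has no phantom pair;
(2) $\kappa(n)\le n^{O(1)}$;
(3) $\kappa(n)\le2^{o(n)}$;
(4) the formulas $\Phi_n$ have refutations of polynomial size when explanation clauses are available as axioms.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:exp} and~\ref{thm:poly} show that (1)--(3) are equivalent, and (4) implies (2) by Proposition~\ref{prop:solver}.
Assume (1).
For $w\in\Sigma^i$, derive $\gamma(C(w))\vee\neg[S_i=q_0\cdot w]$ by downward induction on $i$.
For $i=n$, this weakens a clause of $\Fam_n$ if $w\in K$, and a unit of $\Phi_n$ otherwise.
The inductive step is the one above, with a transition clause resolved in for each letter.
Each level has $O(n^\beta)$ distinct clauses, and level $0$ contradicts $[S_0=q_0]$.
\qed
\end{proof}

\subsection{Shortest explanations}

A propagator that answers a rejected complete assignment $w$ with $C(w)$ emits only polynomially many distinct clauses when there is no phantom pair.
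Minimizing each clause does not have this guarantee.
Call an explanation \emph{shortest} if, for some word it contains, no explanation containing that word has smaller size.

\begin{proposition}
\label{prop:short}
There is a binary DFA with $\kappa(n)=O(n)$ for which every complete set of shortest explanations of length $5m$, $m\ge2$, has at least $2^m$ members.
\end{proposition}

\begin{proof}
Divide the word into groups $(e,u,v)\in\{0,1\}\times\{0,1\}^2\times\{0,1\}^2$.
A group is \emph{neutral} if $u=v=00$.
It is \emph{bad} if $e=0$, $u\ne00$, $v=00$, or if $e=1$, $u=00$, $v\ne00$.
All other groups are \emph{good}.
The DFA accepts the words of length divisible by five that have a good group and no bad group.
For length $5m$, the words with a bad group are covered by $6m$ explanations of size five.
One more explanation, of size $4m$, covers the $2^m$ all-neutral words.
Other lengths need a single explanation.

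Let an explanation $C$ contain an all-neutral word.
It allows no good group, because substituting that group would give an accepted word.
In each group, $C$ must therefore fix $v=00$ if it allows $e=0$, and fix $u=00$ if it allows $e=1$.
So $C$ has size at least $3m$, with equality only if it fixes every bit $e$.
Size $3m$ is attained for every all-neutral word, by fixing $e$ and the required pair in each group.

Now let $C$ be shortest for a rejected word $w$.
If $w$ has a bad group, $C$ has size at most $5<3m$ and contains no all-neutral word.
Otherwise $w$ is all-neutral, and $C$ fixes every bit $e$.
In both cases $C$ contains at most one of the $2^m$ all-neutral words.
\qed
\end{proof}

\section{Growth Rates in the Polynomial Case}

We realize a class of interval-stabbing problems by binary automata, and then choose two problems from that class.
Write $[N]=\{1,\ldots,N\}$.

\begin{definition}[Stabbing system]
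A stabbing system has an integer $m$ and a finite nonempty set of rules.
Each rule is a list of at most $\sigma$ tests $(i,j)$ with $1\le i\le j\le m$.
A configuration is a sequence $x_1<\cdots<x_m$ in $[N]$.
A probe consists of a rule and a threshold in $[N]$ for each of its tests.
It matches a configuration if $x_i\le t\le x_j$ for each test $(i,j)$ and its threshold $t$.
Let $\tau(N)$ be the least number of probes such that every configuration is matched by one of them.
\end{definition}

A test $(i,i)$ \emph{pins} $x_i$, since its threshold must equal $x_i$.

\begin{lemma}
\label{lem:transfer}
Fix a stabbing system and an integer $h\ge1$, and put $g=m+h$.
There is a DFA over $\{0,1\}$ with
\[
\lfloor n/g\rfloor^h\,\tau(\lfloor n/g\rfloor)\ \le\ \kappa(n)\ \le\ n^h\,\tau(n)+O(n^{\sigma+2}).
\]
\end{lemma}

The factor $n^h$ makes the words that encode configurations more expensive than all other rejected words.
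It plays the role of Gimpel's extra variables, which remove don't-care inputs in two-level minimization \cite{gimpel}.

\begin{proof}
\textbf{Construction.}
The \emph{type} of a position is its residue modulo $g$, taken in $[g]$.
For a word $w$, let $P_i$ be the set of positions of type $i$ that carry a $1$.
The word \emph{passes} a test $(i,j)$ if no element of $P_i$ exceeds an element of $P_j$.
It passes a rule if it passes every test of the rule.
It is \emph{tidy} if $P_1,\ldots,P_m$ are singletons in increasing order.
Define $K$ to contain $w$ exactly when
\begin{enumerate}
\item[(a)] $w$ passes some rule, and
\item[(b)] $w$ is not tidy, or $|P_i|\le1$ for all $m<i\le g$.
\end{enumerate}
These conditions depend only on which types carry a $1$ and on which ordered pairs of types carry two $1$s in that order.
Hence $K$ is regular. We take a DFA for its complement.

\textbf{Upper bound.}
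Associate a box $B_\psi$ with each probe $\psi$ over $[n]$.
For each test $(i,j)$ with threshold $t$, the box forces $0$ at the positions of type $i$ after $t$ and at the positions of type $j$ before $t$.
Every word of $B_\psi$ passes the rule of $\psi$.
Conversely, a word that passes a rule lies in $B_\psi$ for some probe of that rule: take $t=\max P_i$, or $t=1$ if $P_i$ is empty.
A tidy word lies in $B_\psi$ whenever $\psi$ matches the configuration formed by $P_1,\ldots,P_m$.

Take an optimal set of $\tau(n)$ probes.
For each of them and each $(t_{m+1},\ldots,t_g)\in[n]^h$, shrink $B_\psi$ by forcing $0$ at all positions of type $i>m$ other than $t_i$.
These $n^h\tau(n)$ boxes lie in $K$ and cover its tidy words.

A word is untidy exactly when some $P_i$ with $i\le m$ is empty, or it has $1$s at positions $\ell<\ell'$ whose types satisfy $m\ge i\ge i'$.
Thus the untidy words are a union of $O(n^2)$ boxes.
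Their nonempty intersections with the $O(n^\sigma)$ boxes $B_\psi$ lie in $K$ and cover its untidy words.

\textbf{Lower bound.}
Put $N=\lfloor n/g\rfloor$.
For a configuration $x$ in $[N]$ and a tuple $z=(x_{m+1},\ldots,x_g)\in[N]^h$, let $w(x,z)$ have its $1$s at the positions $g(x_i-1)+i$ for $i\in[g]$.
This word is tidy and passes every test, so it lies in $K$.
Let $C$ be an explanation that contains some of these words.

All of them have the same $z$.
Otherwise, take two with different tuples $z$.
Copy the first at types up to $m$, and take the bitwise OR of both at the remaining types.
The result lies in $C$, is tidy, and violates (b).

Their configurations are also matched by a single probe.
The bitwise OR of all these words lies in $C$ and therefore passes some rule.
For a test $(i,j)$ of that rule and any two of the configurations $x,x'$, we get
\[
g(x_i-1)+i\le g(x'_j-1)+j .
\]
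Since $j-i<g$, this gives $x_i\le x'_j$.
The largest value of $x_i$ among the configurations is thus a threshold that works for all of them.

Each of the $N^h$ tuples $z$ therefore needs $\tau(N)$ explanations of its own.
\qed
\end{proof}

\subsection{Rational degrees}

\begin{theorem}
\label{thm:rational}
For every rational $\theta\ge6$ there is a binary DFA with $\kappa(n)=\Theta(n^\theta)$.
\end{theorem}

\begin{proof}
Write $\theta=h+2+a/b$ with integers $h\ge4$ and $0\le a<b$.
By Lemma~\ref{lem:transfer}, it suffices to find a system with $\sigma\le4$ and $\tau(N)=\Theta(N^{2+a/b})$.

Take $m=2b+2$.
A configuration defines the integer intervals $I_j=[x_{2j+1},x_{2j+2}]$ for $0\le j<b$, the singleton $I_b=\{x_{2b+1}\}$, and a spare point $x_m$.
Let $y_j$ be the fractional part of $ja/b$, and put
\[
\varepsilon_j=\lfloor(j+1)a/b\rfloor-\lfloor ja/b\rfloor\in\{0,1\}.
\]
For $0\le j<b$, rule $j$ has the test $(2j+1,2j+2)$, which stabs $I_j$.
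It also pins the endpoints of $I_{j+1}$, and it pins $x_m$ if $\varepsilon_j=1$.
Put $\lambda_j=\lceil N^{y_j}\rceil$, so that $\lambda_0=\lambda_b=1$.
Because $y_{j+1}-y_j+\varepsilon_j=a/b$,
\begin{equation}
\label{eq:balance}
(N/\lambda_j)\cdot(N\lambda_{j+1})\cdot N^{\varepsilon_j}=\Theta(N^{2+a/b})
\qquad(0\le j<b).
\end{equation}

For the upper bound, take every probe of rule $j$ whose stabbing threshold is a multiple of $\lambda_j$ and whose pinned interval has at most $\lambda_{j+1}$ points.
By \eqref{eq:balance}, there are $O(N^{2+a/b})$ such probes.
Given a configuration, let $j\ge0$ be least with $|I_{j+1}|\le\lambda_{j+1}$.
It exists because $|I_b|=1$.
Then $|I_j|\ge\lambda_j$, either by minimality or because $\lambda_0=1$.
So $I_j$ contains a multiple of $\lambda_j$, and a chosen probe matches.

For the lower bound, put $M=\lfloor N/(2b+4)\rfloor$.
Since $y_j<1$, we have $\lambda_j\le M$ for large $N$.
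Choose the following integers uniformly and independently:
\[
\begin{array}{ll}
x_{2j+1}\in(2jM,(2j+1)M] & \quad(0\le j\le b),\\
x_{2j+2}-x_{2j+1}\in[\lambda_j] & \quad(0\le j<b),\\
x_m\in((2b+2)M,(2b+3)M].
\end{array}
\]
The result is a configuration.
A fixed probe of rule $j$ matches it with probability at most
\[
\frac{\lambda_j+1}{M}\cdot\frac1{M\lambda_{j+1}}\cdot M^{-\varepsilon_j},
\]
which is $O(N^{-2-a/b})$ by \eqref{eq:balance}.
Hence $\Omega(N^{2+a/b})$ probes are necessary.
\qed
\end{proof}

The number of words of length $n$ in a regular language of polynomial growth has an integer degree \cite{syzs}.
Suppose that complete explanation sets, written as words over the subsets of $\Sigma$, together form a regular language.
For nonintegral $\theta$ in Theorem~\ref{thm:rational}, they then have $\Omega(n^{\lceil\theta\rceil})$ members for infinitely many $n$.
No finite-state selection of explanations is asymptotically optimal for these automata.

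\subsection{Inverse Ackermann factors}

Let $\alpha_1(x)=\lceil x/2\rceil$.
For $j\ge2$, let $\alpha_j(x)$ be the number of applications of $\alpha_{j-1}$ needed to bring $x$ down to at most $1$.
Thus $\alpha_2(n)=\Theta(\log n)$ and $\alpha_3(n)=\Theta(\log^*n)$.

A \emph{$k$-chain} in $[N]$ is a sequence of $k$ consecutive, disjoint, nonempty integer intervals contained in $[N]$.
A triple of integers \emph{stabs} the chain if its points lie in three different intervals of the chain.
Let $Z_k(N)$ be the least size of a set of triples that stabs every $k$-chain.
Alon, Kaplan, Nivasch, Sharir, and Smorodinsky \cite{aknss} proved that
\[
Z_4(N)=\Theta(N\log N),\quad
Z_5(N)=\Theta(N\log\log N),\quad
Z_k(N)=\Theta(N\alpha_{\lfloor k/2\rfloor}(N))
\]
for each fixed $k\ge6$.

\begin{theorem}
\label{thm:ack}
There is a binary DFA with $\kappa(n)=\Theta(n^5\log\log n)$.
For every $j\ge2$ there is a binary DFA with $\kappa(n)=\Theta(n^5\alpha_j(n))$.
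\end{theorem}

\begin{proof}
Fix $k\ge4$ and take $m=k+1$.
For each $i<i'<i''\le k$, introduce a rule with the tests $(i,i+1)$, $(i',i'+1)$, and $(i'',i''+1)$.
Configurations in $[N+1]$ correspond to $k$-chains in $[N]$ through the intervals $[x_i,x_{i+1}-1]$.
The sorted points of a stabbing triple are matching thresholds for one of the $\binom k3$ rules.
Conversely, if $x_i\le t\le x_{i+1}$, then $t$ or $t-1$ lies in $[x_i,x_{i+1}-1]$.
So a probe can be replaced by at most eight triples, and
\[
Z_k(N)/8\le\tau(N+1)\le\tbinom k3 Z_k(N).
\]
Apply Lemma~\ref{lem:transfer} with $\sigma=3$ and $h=4$.
The functions above are $\Omega(N)$ and change by a constant factor when $N$ is scaled by a constant.
Hence $\kappa(n)=\Theta(n^4Z_k(n))$.
Take $k=5$ and $k=2j$, respectively.
\qed
\end{proof}

\section{Conclusion}

For a fixed automaton, phantom pairs decide whether polynomially many domain-literal explanations suffice.
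When a phantom pair is present, some instances need exponentially many label cuts although state variables refute them in linear size.
When none is present, one polynomial family simulates all label cuts, but shortest cuts need not form such a family.
The optimal number of explanations can have any rational degree from six upward, and it can carry any level of the inverse Ackermann hierarchy.

We do not determine all polynomial growth rates.
It remains open whether the degree is always rational, whether it can be computed from the automaton, and which degrees below six occur.
We also do not know how far the bound $\beta=2^{O(|Q|^2)}$ can be lowered.

\appendix
\section{Full Proof of Lemma~\ref{lem:factor}}
\label{app:factor}

\begin{proof}
Let $V_k$ consist of the empty word and all words of rank at least $k$.
A factor of a word has at least the rank of that word, so $V_k$ is closed under factors.
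By downward induction on $k$, we define a \emph{level-$k$ factorization} of each $w\in V_k$ into at most $b_k$ pieces.
It satisfies (ii) and the following property:
\begin{enumerate}
\item[(i$'$)] if $wa\in V_k$, the pieces of $wa$ arise by merging consecutive entries of the list formed by the pieces of $w$ followed by $a$.
\end{enumerate}
By \eqref{eq:merge}, (i$'$) implies (i).
The set $V_{|Q|+1}$ contains only the empty word, which has no pieces, so $b_{|Q|+1}=0$.
Since $V_1=\Sigma^*$, level $1$ will prove the lemma.

\textbf{Blocks.}
Let $k\le|Q|$ and $w\in V_k$.
Repeatedly remove the shortest nonempty prefix of rank exactly $k$, as long as one exists.
This gives
\[
w=x_1\cdots x_\ell\,\rho,\qquad x_i=\rho_ia_i,
\]
where each $a_i$ is a letter and $\rho_1,\ldots,\rho_\ell,\rho\in V_{k+1}$.
We call the $x_i$ \emph{blocks} and $\rho$ the \emph{remainder}.

Process the blocks from left to right.
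A block $x_j$ is \emph{kept} when it arrives.
If an earlier kept block has the same image, let $x_i$ be the earliest one, and \emph{drop} every block strictly between $x_i$ and $x_j$.
A dropped block stays dropped.

Two invariants hold after every step.
First, at most two kept blocks have any given image.
Second, every maximal run of dropped blocks lies between two kept blocks with the same image.
Indeed, after a dropping step only $x_i$ and $x_j$ are kept among the blocks with their image, and they flank the new run.
An older run is either absorbed into the new one or lies before $x_i$, in which case both its neighbors remain kept.

\textbf{Pieces.}
Each maximal run of dropped blocks becomes one piece.
A kept block $\rho_ia_i$ contributes the level-$(k+1)$ pieces of $\rho_i$, followed by the piece $a_i$.
The remainder contributes its level-$(k+1)$ pieces.
There are at most $2\binom{|Q|}{k}\le2^{|Q|}$ kept blocks, and no more runs than kept blocks.
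We may therefore take
\[
b_k=2^{|Q|}(b_{k+1}+2)+b_{k+1}.
\]
Then $b_k+2=(2^{|Q|}+1)(b_{k+1}+2)$, and $b_1\le\beta$.

\textbf{Property (i$'$).}
Suppose that $wa\in V_k$.
Its parse begins with the same blocks $x_1,\ldots,x_\ell$.
If $\rho a$ has rank greater than $k$, it is the new remainder, and (i$'$) follows from level $k+1$.
Otherwise $\rho a$ is a new block.
It is kept and contributes the pieces of $\rho$ followed by $a$.
Any dropping that it causes merges consecutive whole blocks and whole runs, and hence merges consecutive pieces.

\textbf{Property (ii).}
Let $w'$ belong to the box of $w$.
We change $w$ into $w'$ by steps that each go up in the preorder $\preceq$.

First replace the runs, one at a time.
Let a run $z$ lie between kept blocks $x$ and $x'$ with common image $I$, where $|I|=k$.
The word $xzx'$ is a factor of $w$, so its rank is at least $k$.
Its image is contained in the image of $x'$ and therefore equals $I$.
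Lemma~\ref{lem:guard} allows us to replace $z$ by the corresponding factor of $w'$, which lies in $H(z)$.
No kept block has changed so far, so the same argument applies to every run.

Next replace $\rho$, and each $\rho_i$ in a kept block, using (ii) at level $k+1$.
Finally replace each remaining letter $a_i$.
Its replacement lies in $H(a_i)$ and so acts on $Q$ exactly as $a_i$ does.
Hence $w\preceq w'$.
\qed
\end{proof}

\end{document}
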